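# A short proof of global convergence of the Levenberg-Marquardt method for LOVO problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Levenberg-Marquardt method of Castelani, Lopes, Shirabayashi and Sobral for Low Order-Value Optimization (LOVO) is revisited. Their main theorem states that the gradients of the functions selected by the algorithm tend to zero. A short, self-contained proof is given for the same algorithm under the same hypotheses. It rests on one inequality: in each iteration, the squared norm of the selected gradient falls by at most a fixed multiple of the decrease of the objective function. This holds for every value of the damping parameter, even when the selected function changes. Summing it gives the theorem, together with a bound on the gradient at every iterate.

**Keywords:** Low Order-Value Optimization, Levenberg-Marquardt, Global Convergence, Robust Least Squares

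## 1 Introduction

Suppose that a model $\phi(x,t)$, with parameters $x\in\mathbb R^n$, has to be fitted to observations $(t_j,y_j)$, $j=1,\dots,r$, of which only $p$ are reliable. Let $F_j(x)=y_j-\phi(x,t_j)$, and let $S_p(x)$ be the sum of the $p$ smallest of the numbers $\frac12F_j(x)^2$. The *Low Order-Value Optimization* (LOVO) approach [2] discards the outliers by solving

$$\min_{x\in\mathbb R^n} S_p(x). \tag{1}$$

In [8], Castelani, Lopes, Shirabayashi and Sobral proposed the algorithm LM-LOVO for (1). Each iteration selects $p$ residuals of smallest magnitude and takes a Levenberg-Marquardt step for their sum of squares. The damping parameter is $\lambda\|g_k\|^2$, where $g_k$ is the selected gradient and the multiplier $\lambda$ is carried from one iteration to the next. The main result, [8, Theorem 2.6], amounts to $g_k\to0$. All references to [8] concern the arXiv text of November 2019; the later journal version was not consulted.

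The argument in [8] leaves two points open. It derives a contradiction from gradients that stay away from zero for *all* large $k$, which yields only a lower limit. It also takes $\lambda_k\le\lambda_K$ for $k\ge K$, although rejected steps increase the multiplier. The usual ways of reaching the full limit do not apply directly, because $g_k$ can jump when the selection changes and $\lambda$ can be unbounded (see Section 3).

Related results are known for other algorithms. In [5], a similar Levenberg-Marquardt method is analyzed for smooth problems, where there is no selection. A trust-region method for LOVO was introduced in [1]. In [9, Theorem 3.9], a conclusion of the same form as that of [8] is obtained for a derivative-free extension of it. That proof studies the trust-region radii and then follows the iterates from a large value of the stationarity measure to the next small one, treating a change of selection separately. In [3, Theorem 1], a nonsmooth trust-region method that carries its radius between iterations is analyzed through several cases and interlaced subsequences. Its conclusion is Clarke criticality, which is weaker than what is needed here.

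The present proof borrows three ideas. The quadratic upper bound in Proposition 2.3 is the descent lemma for upper-$C^2$ functions [4, Proposition 3.2], and adding two copies of it is a standard device for semiconcave functions [7]. The argument for the lower limit is the classical one, as in [5, Section 3]. Passing from a lower limit to a limit through summable changes of the squared gradient norm is familiar from smooth stochastic gradient methods [6, Section 4.3]. Everything that is used is proved below.

The step that appears to be new is the pair of estimates

$$\|g_k\|^2\le(\gamma_k+L)\,\delta_k,\qquad \|g_{k+1}\|^2\ge(\gamma_k-2L)\,\delta_k,$$

where $\gamma_k$ is the damping parameter, $\delta_k$ is twice the predicted decrease and $L$ is a constant. When they are subtracted, $\gamma_k$ cancels. This has the following consequences:

- the full limit follows from a telescoping sum, with no paired subsequences and no cases for a change of selection;
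- the Cauchy step, the asymptotic analysis of the acceptance ratio and a positive lower bound on $\lambda$ are not needed;
- at every iterate, $\|g_k\|^2$ is bounded by a constant times the decrease that the algorithm has yet to make.

Section 2 recalls the algorithm and contains the whole proof. Section 3 gives two examples of the difficulties mentioned above, and Section 4 closes the paper.

## 2 The LM-LOVO method and its convergence

As in [8], the functions $F_1,\dots,F_r$ are continuously differentiable on $\mathbb R^n$. Let $\mathcal C_1,\dots,\mathcal C_q$ be the subsets of $\{1,\dots,r\}$ with $p$ elements. Write $F_{\mathcal C_i}=(F_j)_{j\in\mathcal C_i}$, denote its Jacobian by $J_{\mathcal C_i}$, and put

$$f_i(x)=\tfrac12\|F_{\mathcal C_i}(x)\|^2,\qquad f_{min}(x)=\min_{1\le i\le q}f_i(x).$$

Here $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The function $f_{min}=S_p$ is continuous and nonnegative.

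**Definition 2.1.** The set of indices active at $x$ is $I_{min}(x)=\{i\mid f_i(x)=f_{min}(x)\}$.

Given $x_k$ and $i_k\in I_{min}(x_k)$, let $g_k=\nabla f_{i_k}(x_k)$ and $J_k=J_{\mathcal C_{i_k}}(x_k)$. For $\gamma_k>0$, the trial step $d_k$ minimizes

$$m_k(d)=\tfrac12\|F_{\mathcal C_{i_k}}(x_k)+J_kd\|^2+\tfrac{\gamma_k}{2}\|d\|^2=m_k(0)+g_k^Td+\tfrac12d^TH_kd,$$

where $H_k=J_k^TJ_k+\gamma_kI$. That is,

$$H_kd_k=-g_k. \tag{2}$$

We define

$$\delta_k=-g_k^Td_k=d_k^TH_kd_k=g_k^TH_k^{-1}g_k. \tag{3}$$

Then $m_k(0)-m_k(d_k)=\delta_k/2$, so the ratio of actual to predicted decrease is

$$\rho_k=\frac{f_{min}(x_k)-f_{min}(x_k+d_k)}{\delta_k/2}. \tag{4}$$

**Algorithm 1** (LM-LOVO [8]).

*Input:* $x_0\in\mathbb R^n$, $\epsilon\ge0$, $\lambda_0>0$, $\lambda_{min}\in[0,\lambda_0]$, $\overline\lambda>1$ and $\mu\in(0,1)$. Start with $k=0$.

1. Choose any $i_k\in I_{min}(x_k)$ and set $\lambda\leftarrow\lambda_k$.
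2. If $\|g_k\|<\epsilon$ or $g_k=0$, stop.
3. Set $\gamma_k\leftarrow\lambda\|g_k\|^2$. Obtain $d_k$ from (2) and $\rho_k$ from (4).
4. If $\rho_k<\mu$, reject the step: set $\lambda\leftarrow\overline\lambda\lambda$ and return to Step 3.
5. Accept the step: set $x_{k+1}=x_k+d_k$ and choose $\lambda_{k+1}\in[\max\{\lambda_{min},\lambda/\overline\lambda\},\lambda]$. Increase $k$ by one and return to Step 1.

Two conventions implicit in [8] have been written out. The algorithm stops if $g_k=0$, since $\rho_k$ is then undefined, and $\lambda_{min}\le\lambda_0$ keeps the interval in Step 5 nonempty.

The only further hypothesis is [8, Assumption 2.2]. In that assumption and in the theorem, [8] prints the index range of the family $f_1,\dots,f_q$ as $1,\dots,r$; we read it as $1,\dots,q$.

**Assumption 2.2.** The set $C(x_0)=\{x\mid f_{min}(x)\le f_{min}(x_0)\}$ is bounded. On some open set containing it, each $\nabla f_i$ is Lipschitz continuous, with constant $L_i$.

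The set $C(x_0)$ is therefore compact. It contains all the iterates, because accepted steps decrease $f_{min}$. Fix $R>0$ bounding both the diameter of $C(x_0)$ and all the norms $\|\nabla f_i\|$ on $C(x_0)$.

The following proposition provides the constant $L$. It does not require the open set of Assumption 2.2 to be convex or to contain the trial points.

**Proposition 2.3.** *Under Assumption 2.2, there is $L\ge1$ such that, for all $x\in C(x_0)$ and $i\in I_{min}(x)$, we have $\|J_{\mathcal C_i}(x)\|^2\le L$ and*

$$f_{min}(x+d)\le f_{min}(x)+\nabla f_i(x)^Td+\tfrac L2\|d\|^2\qquad\text{whenever }\|d\|\le R. \tag{5}$$

*Proof.* By compactness, there is $\sigma\in(0,R]$ such that every closed ball of radius $\sigma$ centered in $C(x_0)$ lies in the open set of Assumption 2.2. For $x\in C(x_0)$, consider the quotient

$$\frac{2\,\big(f_i(x+d)-f_i(x)-\nabla f_i(x)^Td\big)}{\|d\|^2}.$$

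If $0<\|d\|\le\sigma$, integrating $\nabla f_i$ from $x$ to $x+d$ shows that it is at most $L_i$. On the compact set where $x\in C(x_0)$ and $\sigma\le\|d\|\le R$, it is continuous and hence bounded. Choose $L\ge1$ bounding from above these $q$ quotients and the continuous functions $\|J_{\mathcal C_i}\|^2$ on $C(x_0)$. Then (5) follows from $f_{min}(x+d)\le f_i(x+d)$ and $f_{min}(x)=f_i(x)$. ∎

The eigenvalues of $H_k$ thus lie in $[\gamma_k,\gamma_k+L]$. By (3), every trial step satisfies

$$\gamma_k\|d_k\|^2\le\delta_k \tag{6}$$

and

$$\|g_k\|^2\le(\gamma_k+L)\,\delta_k. \tag{7}$$

We can now check that the algorithm is well defined.

**Lemma 2.4.** *Under Assumption 2.2, every trial step with $\gamma_k\ge L$ is accepted. In particular, each iteration has only finitely many rejections.*

*Proof.* If $\gamma_k\ge L\ge1$, then $\|d_k\|\le\|g_k\|/\gamma_k\le R$ by (2). Hence (5) and (6) give

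$$f_{min}(x_k)-f_{min}(x_k+d_k)\ge\delta_k-\tfrac L2\|d_k\|^2\ge\delta_k/2,$$

so $\rho_k\ge1>\mu$. The second assertion holds because each rejection multiplies $\gamma_k>0$ by $\overline\lambda>1$. ∎

The notion of stationarity considered in [8] is the following.

**Definition 2.5.** A point $x^*$ is *weakly critical* for (1) if $\nabla f_i(x^*)=0$ for at least one $i\in I_{min}(x^*)$.

The last assertion of the next theorem is [8, Theorem 2.6].

**Theorem 2.6.** *Suppose that Assumption 2.2 holds and that Algorithm 1 generates an infinite sequence $\{x_k\}$. Then $f_{min}(x_k)$ decreases to a limit $f_*$, and*

$$\|g_k\|^2\le\frac{6L}{\mu}\big(f_{min}(x_k)-f_*\big)\qquad\text{for every }k. \tag{8}$$

*In particular, for every $i$ such that $\mathcal K'=\{k\mid i_k=i\}$ is infinite,*

$$\lim_{k\in\mathcal K'}\|\nabla f_i(x_k)\|=0.$$

*Proof.* Let $\gamma_k$, $d_k$ and $\delta_k$ refer to the accepted step of iteration $k$. Acceptance means that $f_{min}(x_k)-f_{min}(x_{k+1})\ge\mu\delta_k/2>0$. Since $f_{min}\ge0$, the limit $f_*$ exists and

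$$\sum_{j\ge k}\delta_j\le\frac2\mu\big(f_{min}(x_k)-f_*\big). \tag{9}$$

First, $\liminf\|g_k\|=0$. Otherwise, as no $g_k$ vanishes, there is $\beta>0$ with $\|g_k\|\ge\beta$ for all $k$. The multiplier $\lambda$ grows only at a rejection, and by Lemma 2.4 a rejection requires $\lambda<L/\beta^2$. So $\lambda$ never exceeds $\Lambda=\max\{\lambda_0,\overline\lambda L/\beta^2\}$. Then (7) gives $\beta^2\le(\Lambda R^2+L)\delta_k$ for all $k$, contradicting (9).

Next, we compare consecutive gradients. Both $x_k$ and $x_{k+1}$ lie in $C(x_0)$, so $\|d_k\|\le R$. Apply (5) with $(x,i,d)=(x_k,i_k,d_k)$ and with $(x,i,d)=(x_{k+1},i_{k+1},-d_k)$. Adding the two inequalities cancels the function values and leaves

$$\delta_k\le-g_{k+1}^Td_k+L\|d_k\|^2.$$

Multiply by $2\gamma_k$, use $-2\gamma_kg_{k+1}^Td_k\le\|g_{k+1}\|^2+\gamma_k^2\|d_k\|^2$, and then use (6):

$$2\gamma_k\delta_k\le\|g_{k+1}\|^2+(\gamma_k+2L)\,\gamma_k\|d_k\|^2\le\|g_{k+1}\|^2+(\gamma_k+2L)\,\delta_k.$$

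Thus $\|g_{k+1}\|^2\ge(\gamma_k-2L)\delta_k$. Subtracting this from (7), we get

$$\|g_k\|^2-\|g_{k+1}\|^2\le3L\,\delta_k. \tag{10}$$

Summing (10) gives $\|g_k\|^2\le\|g_N\|^2+3L\sum_{j\ge k}\delta_j$ for every $N>k$. Taking the lower limit as $N\to\infty$ and using (9), we obtain (8). The right-hand side of (8) tends to zero, and $g_k=\nabla f_i(x_k)$ for $k\in\mathcal K'$, which proves the last assertion. ∎

**Corollary 2.7.** *Let Assumption 2.2 hold. If $\epsilon>0$, Algorithm 1 stops after finitely many iterations. If it does not stop, every limit point of $\{x_k\}$ is weakly critical.*

*Proof.* An infinite run has $\|g_k\|\ge\epsilon$ for all $k$ and $g_k\to0$, so $\epsilon=0$. Given a limit point $x^*$, take a subsequence converging to it along which $i_k$ equals a fixed $i$. By continuity, $f_i(x^*)=f_{min}(x^*)$ and $\nabla f_i(x^*)=0$. ∎

## 3 Two examples

The examples in this section are not part of the proof. They show why (10) has to be one-sided and why it matters that it does not involve $\lambda$. Both have $n=1$ and satisfy Assumption 2.2.

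### 3.1 Jumps of the selected gradient

Let $r=2$, $p=1$, $F_1(x)=x$ and $F_2(x)=2x-1$. The first residual is selected for $x>1$ and the second for $1/3<x<1$. For small $h>0$, a step from $1+h$ to $1-h$ changes the selected gradient from $1+h$ to $2-4h$.

Hence the estimate $\|g_{k+1}-g_k\|\le L\|d_k\|$, on which the classical smooth argument relies, is not available. The norm jumps upwards here, which (10) allows.

### 3.2 Unbounded multipliers

Let $r=p=1$ and $F_1(x)=1+x^2$. Then $g_k=2x_k(1+x_k^2)$ and

$$d_k=-\frac{1+x_k^2}{2x_k\big(1+\lambda(1+x_k^2)^2\big)}.$$

Take $x_0=\pi$, $\epsilon=0$, $\lambda_0=1$ and $\overline\lambda=2$, and choose $\lambda_{k+1}=\lambda$ in Step 5. Each $x_{k+1}$ is a nonconstant rational function of $x_k$ with rational coefficients. All the iterates are therefore transcendental, so none is zero and the run is infinite. By Theorem 2.6, $x_k\to0$.

An accepted step decreases $|x|$, so $|d_k|<2|x_k|$. This implies

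$$4x_k^2\big(1+\lambda_{k+1}(1+x_k^2)^2\big)>1,$$

and hence $\lambda_k\to\infty$. The theorem therefore cannot be deduced from an unconditional bound on the multipliers, even for smooth problems.

## 4 Conclusions

The convergence theorem for LM-LOVO was proved under its original hypotheses, for every choice of active indices and every admissible update of the multiplier. The proof uses a quadratic upper bound for $f_{min}$ and two eigenvalue estimates for the step. Applying the upper bound at both ends of a step gives inequality (10), in which neither the damping parameter nor a change of selected function plays any role. The full limit, the bound (8) and the weak criticality of all limit points then follow by summation.
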